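\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\stat}[2]{\par\smallskip\noindent\textbf{#1.} {\itshape #2}\par\smallskip}
\newcommand{\prf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{Measurement update limits the epistemic view of quantum states\\ in every dimension above two}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A hidden variable theory is $\psi$-epistemic if distinct pure quantum states can give rise to the same classical state. For experiments with one measurement, such theories exist in every finite dimension. We study theories that also reproduce sequences of projective measurements, each acting as a stochastic map on the classical state. In any dimension $d\ge3$, we prove that such a theory cannot be $\psi$-epistemic if it assigns a single probability distribution to each pure state. The proof uses one qutrit. If the distribution may depend on the preparation procedure, any fixed pair of distinct pure states still has explicit preparations, using fewer than $n$ measurements, whose distributions overlap by $O(1/n)$ in every theory. Preparations of the same kind force at least $(d-2-o(1))\log_2n$ bits of mutual information between a uniformly random quantum state and the classical state. Conversely, we construct a preparation-dependent $\psi$-epistemic theory of all finite-outcome quantum instruments, with countably many classical states and entropy $O(d^2\log(dn))$ after $n$ operations. At fixed $d$, the orders $1/n$ and $\log n$ are therefore optimal.
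\end{abstract}
\maketitle

\textit{Introduction.}---
An ontological theory accounts for quantum statistics through a classical variable, the {\it ontic state}, whose distribution is set by the preparation. The theory is $\psi$-ontic if the distributions of distinct pure states never overlap, and $\psi$-epistemic otherwise~\cite{hs,review}. Montina~\cite{montina} singled out the {\it completely $\psi$-epistemic} theories, in which the ontic state holds only finite information about the quantum state, and turned them into simulations of quantum channels with finite communication. Examples were then known only for a qubit, notably the Kochen-Specker model~\cite{ks}. The recent protocol of Castellano, Sekatski and Brunner~\cite{csb} supplies one in every finite dimension $d$.

These theories describe a system up to its first measurement. Yet a main attraction of the epistemic view is its promise to explain what happens next, by treating collapse as an update of knowledge. Ruebeck, Lillystone and Emerson~\cite{rle} found that none of the $\psi$-epistemic models then known for $d\ge3$~\cite{lewis,abcl} admits an update rule. They left open whether this reflects a general obstruction.

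The best known general obstructions require independently prepared systems~\cite{pbr}, a free-choice condition on separated measurements~\cite{cr}, or that a transformation fixing a quantum state can be made to fix each of its ontic states~\cite{hardy}. Without such assumptions one can bound overlaps~\cite{bclm,leifer,branciard}. The strongest result of this kind is due to Saha, Ray, Manna and Leifer~\cite{saha}. They found families of nearly parallel states in which almost all overlaps vanish as $d\to\infty$. They deduced that a theory with one distribution per pure state is $\psi$-ontic if it represents channels into systems of arbitrarily large dimension. They also showed that, in experiments with one measurement, neither a fixed dimension nor a fixed finite set of states can force the overlap of nearly parallel states to vanish.

Here we show that one qutrit and two states suffice once the theory must reproduce sequential measurements. We append to a preparation a random number, smaller than $n$, of repetitions of a test that the state passes with certainty and without change. For any two distinct pure states and suitable tests, this forces the overlap down to $O(1/n)$ in every theory. Hence, for $d\ge3$, every theory with one distribution per pure state is $\psi$-ontic. Without that condition, the same procedure still forces the mutual information of Ref.~\cite{montina} to grow like $\log n$, so no theory is completely $\psi$-epistemic for all preparations. We also construct a $\psi$-epistemic theory with state update that attains this order of growth. This answers the question of Ref.~\cite{rle}: an exact no-go theorem holds with one distribution per pure state, and fails if no condition is imposed.

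Sequential measurements have entered the debate in other ways. The no-go result of Ref.~\cite{tah} takes the update to be conditioning, whereas we allow any disturbance of the ontic state. Protective measurement~\cite{av} also uses repeated projections, but admits epistemic toy models~\cite{combes}. Our tests have rank two, and nothing is read out from the monitored system.

We first set up the framework and define the preparations. We then bound the overlap of two states and show how the ontic state reveals the quantum state. Next we construct the $\psi$-epistemic theory, and we end with an application to communication.

\textit{Ontological theories with state update.}---
The ontic state $x$ ranges over a standard Borel space, and each preparation procedure is represented by a probability measure. The {\it test} $P$ is the projective measurement $\{P,\id-P\}$. If it is passed, the vector $\psi$ becomes $P\psi$. The test is represented by a substochastic kernel $T_P(dx'|x)$, the probability of passing and moving from $x$ to $dx'$. A final measurement $\{E_i\}$ is represented by functions $r_i(x)\ge0$ with $\sum_ir_i=1$. Agreement with quantum theory means that, for every preparation $\mu$ of $\psi$ and every $k\ge0$,
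\be\label{born}
\int r_i\,d(T_{P_k}\cdots T_{P_1}\mu)=\langle\xi|E_i|\xi\rangle,
\ee
where $\xi=P_k\cdots P_1\psi$. By a {\it theory} we mean any structure satisfying Eq.~(\ref{born}) for projective measurements.

This is the standard framework~\cite{rle}, in which the past affects later outcomes only through $x$. The ontic state may contain a clock or a record of earlier operations. Different procedures for the same state or test may be represented differently. We fix one procedure for each and write $\mu_\psi$ and $T_P$. When $\psi$ and $P$ are drawn from continuous distributions, these are assumed to depend measurably on them.

We call a theory {\it single-valued} if all preparations of a pure state have the same distribution. This is the mapping $\psi\to\rho(x|\psi)$ of Ref.~\cite{montina}, applied also to preparations that include tests. It is a property of the Kochen-Specker model and of Spekkens' toy theory~\cite{toy}, and it says nothing about mixed states. We assume it only in Corollary~1.

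We write $\|\mu\|$ for the total mass of a measure and $\mu\wedge\nu$ for the largest measure below both $\mu$ and $\nu$. The overlap of two measures and the infidelity of two unit vectors are
$$
\omega(\mu,\nu)=\|\mu\wedge\nu\|,\qquad\delta(\psi,\phi)=1-|\ip{\psi}{\phi}|^2 .
$$
The function $\sqrt\delta$ is the trace distance, so it is a metric.

Three vectors are {\it antidistinguishable} if some three-outcome projective measurement never gives outcome $i$ on the $i$th vector. We use the criterion of Caves, Fuchs and Schack~\cite{cfs}, as in Ref.~\cite{bclm}. For $d\ge3$, three unit vectors with pairwise fidelities $F_1,F_2,F_3$ (squared moduli of the inner products) are antidistinguishable if
\be\label{cfs}
1-F_1-F_2-F_3>2\sqrt{F_1F_2F_3}.
\ee
The measurement uses a basis of their span. The orthogonal complement can be added to any outcome.

\textit{Monitored preparations.}---
Fix a unit reference vector $\chi$ and an integer $n\ge1$. For a state $\psi$ not parallel to $\chi$, let $P_\psi$ project onto the span of $\psi$ and $\chi$, and let $T_\psi$ be the kernel of this test. In the {\it monitored preparation} of $\psi$, one prepares $\psi$, draws $j$ uniformly from $\{0,\dots,n-1\}$, and performs the test $P_\psi$ $j$ times. All tests are passed and the quantum state remains $\psi$. The ontic distribution is
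\be\label{mon}
\bar\mu_\psi=\frac1n\sum_{j=0}^{n-1}T_\psi^j\mu_\psi .
\ee

Although $P_\psi$ does nothing to $\psi$, alternating the tests of different states drives a vector towards $\chi$. For $\ip{\chi}{\xi}\ne0$, let
$$
z(\xi)=\frac{\|\xi-\ip{\chi}{\xi}\chi\|^2}{|\ip{\chi}{\xi}|^2}.
$$
Each $P_\psi$ preserves $\ip{\chi}{\xi}$ and does not increase $z$.

\stat{Lemma 1}{Let $d\ge3$. Suppose that $|\ip{\chi}{\psi}|$ and $|\ip{\chi}{\phi}|$ are at most $\kappa$, and that $\delta=\delta(\psi,\phi)>16\kappa^2$.

(a) If $P_\psi\xi=\xi$, then $z(P_\phi\xi)\le e^{-\delta/4}z(\xi)$.

(b) If $z(\xi)\le\kappa^2$, then $\psi,\phi,\xi$ are antidistinguishable.}

\prf Let $v_\psi$ be the normalized component of $\psi$ orthogonal to $\chi$. Then $\delta(\psi,v_\psi)\le\kappa^2$, and likewise for $\phi$. The triangle inequality gives $\delta(v_\psi,v_\phi)\ge(\sqrt\delta-2\kappa)^2\ge\delta/4$. Since
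$$
P_\phi(\chi+cv_\psi)=\chi+c\ip{v_\phi}{v_\psi}v_\phi ,
$$
the test multiplies $z$ by $1-\delta(v_\psi,v_\phi)\le e^{-\delta/4}$. This proves (a).

For (b), normalize $\xi$. Splitting it along and orthogonally to $\chi$ shows that $|\ip{\psi}{\xi}|$ and $|\ip{\phi}{\xi}|$ are at most $2\kappa$. The left side of Eq.~(\ref{cfs}) is then at least $\delta-8\kappa^2>8\kappa^2$, while the right side is at most $8\kappa^2$.\done

\textit{Vanishing overlap from recurrence.}---
An ontic state in the overlap of $\bar\mu_\psi$ and $\bar\mu_\phi$ passes either test with certainty. Moreover, each distribution is nearly stationary under its own test, so repeating that test almost always brings the ontic state back to the overlap. An observer who could see $x$ could switch tests at each return. The ontic state would stay compatible with $\psi$ and $\phi$ while the quantum state approached $\chi$, which Lemma~1(b) forbids. The proof below removes the observer by summing over all switching times.

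\stat{Theorem 1}{Let $d\ge3$, let $\psi$ and $\phi$ be distinct pure states with infidelity $\delta$, and set $m=\lceil(8/\delta)\ln(36/\delta)\rceil$. There is a reference vector, depending only on $\psi$ and $\phi$, such that in every theory and for every $n$
\be\label{main}
\omega(\bar\mu_\psi,\bar\mu_\phi)\le\frac mn .
\ee}

We need a finite-time version of a classical fact, that the first-return map preserves an invariant measure~\cite{kac}.

\stat{Lemma 2}{Let $T$ be a substochastic kernel and $\mu$ a probability measure, and let $0\le\sigma\le\bar\mu=n^{-1}\sum_{j=0}^{n-1}T^j\mu$. There are a substochastic kernel $R\le\sum_{l=1}^nT^l$ and a measure $\tau\ge0$ such that
$$
\sigma\le R\sigma+\tau,\qquad\|\tau\|\le1/n .
$$}

\prf Let $G$ multiply a measure by a version of $d\sigma/d\bar\mu$ with values in $[0,1]$, and let $U=T(1-G)$. For any finite measure $\alpha\ge0$ we have $\|G\alpha\|\le\|\alpha\|-\|U\alpha\|$. Applying this to $U^l\alpha$ and summing gives $\sum_{l\ge0}\|GU^l\alpha\|\le\|\alpha\|$. Define
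$$
R=\sum_{l=0}^{n-1}GU^lT,\qquad\tau=\frac1n\sum_{l=0}^{n-1}GU^l\mu .
$$
Then $R$ is substochastic, $R\le\sum_{l=1}^nT^l$, and $\|\tau\|\le1/n$. Since $T-U=TG$, telescoping gives
$$
T^j=U^j+\sum_{l=0}^{j-1}U^l\,TG\,T^{j-1-l}.
$$
Apply this to $\mu$, multiply by $G$, and average over $j<n$. The left side becomes $G\bar\mu=\sigma$. The first term on the right becomes $\tau$, and the rest is at most $RG\bar\mu=R\sigma$.\done

\noindent\textit{Proof of Theorem 1.} Choose phases so that $\ip{\psi}{\phi}\ge0$. Let $b$ be the unit vector along $\psi+\phi$, and let $e$ be a unit vector orthogonal to both states. Put
$$
\kappa=\sqrt\delta/5,\qquad\chi=\kappa b+\sqrt{1-\kappa^2}\,e .
$$
Lemma~1 applies, and $z(\psi)\le2/\kappa^2$ because $|\ip{b}{\psi}|^2\ge1/2$. Let $\xi=\cdots P_\phi P_\psi P_\phi\psi$, with $m$ alternating factors. Then
$$
z(\xi)\le2\kappa^{-2}e^{-m\delta/4}\le\kappa^2 .
$$
Hence there is a measurement whose outcomes $1,2,3$ exclude $\psi,\phi,\xi$ respectively. Let $r_i$ be its response functions and let $\sigma=\bar\mu_\psi\wedge\bar\mu_\phi$. By Eq.~(\ref{born}),
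$$
\int r_1\,d\sigma=\int r_2\,d\sigma=0 .
$$

Apply Lemma~2 to $\sigma$ twice, with $(T_\psi,\mu_\psi)$ and with $(T_\phi,\mu_\phi)$, obtaining kernels $R_\psi$ and $R_\phi$. Substitute the two inequalities into each other alternately. As the kernels do not increase mass,
$$
\sigma\le\underbrace{\cdots R_\phi R_\psi R_\phi}_{m}\,\sigma+\tau',\qquad\|\tau'\|\le m/n .
$$
The first term on the right is at most
\be\label{words}
\sum_{l_1,\dots,l_m=1}^n\cdots T_\phi^{l_3}T_\psi^{l_2}T_\phi^{l_1}\bar\mu_\psi .
\ee
Projectors are idempotent, so every term of this sum corresponds to the same vector $\xi$. By Eq.~(\ref{born}), $r_3$ integrates to zero against each term. Therefore $\|\sigma\|=\int r_3\,d\sigma\le m/n$.\done

In a single-valued theory $\bar\mu_\psi=\mu_\psi$ for every $n$. Letting $n\to\infty$ gives the following.

\stat{Corollary 1}{For $d\ge3$, every single-valued theory is $\psi$-ontic. More generally, if $T_P\mu_\psi=\mu_\psi$ whenever $P$ has rank two and $P\psi=\psi$, then $\omega(\mu_\psi,\mu_\phi)=0$ for all distinct pure states $\psi$ and $\phi$.}

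The weaker hypothesis lets the test move every ontic state. It only requires that the distribution be unchanged. The condition on $d$ is necessary, since the Kochen-Specker model reproduces sequences of projective measurements on a qubit by preparing the measured state afresh~\cite{rle}.

The proof uses only predictions of probability zero, and it is stable under small violations of them. Suppose that each forbidden sequence of outcomes has probability at most $\varepsilon$. The sum~(\ref{words}) has $n^m$ terms, so the measures~(\ref{mon}), now restricted to runs in which the tests are passed, obey
\be\label{noise}
\omega(\bar\mu_\psi,\bar\mu_\phi)\le m/n+(n^m+2)\varepsilon .
\ee

For $d\ge4$, no intermediate outcome is needed. Take a unit vector $f$ orthogonal to $\psi,\phi,\chi$, and replace each test by the decay channel
$$
\rho\mapsto P\rho P+\tr[(\id-P)\rho]\,|f\rangle\langle f| .
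$$
Each term of Eq.~(\ref{words}) now prepares a mixture of $\xi$ and $f$. If $f$ is assigned to outcome $1$, the proof is unchanged. Thus a single-valued model of preparations, channels and one final measurement is already $\psi$-ontic in dimension four. This removes the need for unbounded dimension in Theorem~6 of Ref.~\cite{saha}.

\textit{The quantum state from the ontic state.}---
The tests in Theorem~1 were adapted to a pair of states. One reference vector can also serve a whole ensemble, provided that the ensemble leaves one level unoccupied.

\stat{Theorem 2}{Let $d\ge3$ and $n\ge2$. Let $\Psi$ be a random pure state in a fixed proper subspace $\mathcal H_0$. Take unit vectors $b\in\mathcal H_0$ and $e\perp\mathcal H_0$ with $\ip{b}{\Psi}\ne0$ almost surely, and put $\chi=n^{-1/2}b+(1-1/n)^{1/2}e$. In any theory, let $X$ be the ontic state after the monitored preparation of $\Psi$. If $I(X:\Psi)$ is finite, in particular if $\Psi$ takes finitely many values, there is an estimate $\hat\psi(X)\in\mathcal H_0$ with
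\be\label{est}
\Ex\,\delta(\Psi,\hat\psi(X))\le\frac{20+8\ln n-4\,\Ex\ln|\ip{b}{\Psi}|^2}{n}.
\ee}

If either $b$ or $\psi$ is uniformly random in a space of dimension $D\le d$ containing both, then
\be\label{harm}
-\Ex\ln|\ip{b}{\psi}|^2=\sum_{i=1}^{D-1}\frac1i\le1+\ln d .
\ee
So for every ensemble there is a $b$, independent of the theory, for which the right side of Eq.~(\ref{est}) is at most
\be\label{eta}
\eta=22\ln(dn)/n .
\ee

\prf Let $\rho_X=\Ex[\,|\Psi\rangle\langle\Psi|\mid X]$, and let $\hat\psi(X)$ be an eigenvector with the largest eigenvalue. That eigenvalue is at least $\tr\rho_X^2$, so it suffices to bound $\Ex(1-\tr\rho_X^2)$ by the right side of Eq.~(\ref{est}). Let $\Phi$ be a copy of $\Psi$ that is conditionally independent of it given $X$. Then $(\Phi,X)$ has the law of $(\Psi,X)$, and
$$
\Ex(1-\tr\rho_X^2)=\Ex\,\delta(\Psi,\Phi).
$$

Suppose first that $\Psi$ takes finitely many values. For each finite sequence $w=(\psi_0,\dots,\psi_k)$ of these values, put
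$$
\nu_w=T_{\psi_k}\cdots T_{\psi_1}\mu_{\psi_0},\qquad
\xi_w=P_{\psi_k}\cdots P_{\psi_1}\psi_0 .
$$
There are countably many such measures, so one finite measure $\lambda$ dominates them all. It also dominates the law of $X$. Let $S_w$ be the set on which $d\nu_w/d\lambda>0$. Outside a $\lambda$-null set, the following two statements hold for all sequences.

(i) If $x\in S_w$, then $T_\phi(\cdot|x)$ is concentrated on $S_{w\phi}$, where $w\phi$ is $w$ followed by $\phi$. This holds because $T_\phi\nu_w=\nu_{w\phi}$ (compare Lemma~1 of Ref.~\cite{rle}).

(ii) No $x$ lies in three sets $S_w$ whose vectors $\xi_w$ are antidistinguishable. By Eq.~(\ref{born}), all three response functions would vanish there.

Set $\kappa^2=1/n$. We measure how close to $\chi$ a vector compatible with $x$ can be by
$$
s(\psi,x)=\sup\Big\{\ln\frac{\kappa^2}{z(\xi_w)}:\ w\text{ ends in }\psi,\ x\in S_w\Big\}.
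$$
Let $L_\psi=-\ln(\kappa^2|\ip{\chi}{\psi}|^2)$, and let $u(\psi,x)$ be $s(\psi,x)$ truncated to the interval $[-L_\psi,1]$. Almost surely, $X\in S_w$ for some constant sequence $w=(\Psi,\dots,\Psi)$, and likewise for $\Phi$. In particular $s(\Psi,X)\ge-L_\Psi$, so $u(\Psi,X)=\min\{1,s(\Psi,X)\}$.

Now apply the test $P_\Phi$ to $X$. It is passed almost surely, because $(\Phi,X)$ has the law of $(\Psi,X)$. Call the new ontic state $X'$. Let $\delta_*$ equal $\delta(\Psi,\Phi)$ if this exceeds $16\kappa^2$, and zero otherwise. By (i) and Lemma~1(a),
$$
s(\Phi,X')\ge s(\Psi,X)+\delta_*/4 .
$$
If $\delta_*>0$, then (ii) and Lemma~1(b) give $s(\Psi,X)\le0$. Since $\delta_*\le1$, the gain survives the truncation, and almost surely
\be\label{gain}
u(\Phi,X')-u(\Psi,X)\ge\delta_*/4 .
\ee
On the other hand, $X'$ has law $T_\psi\bar\mu_\psi$ given $\Phi=\psi$, and
$$
T_\psi\bar\mu_\psi-\bar\mu_\psi=(T_\psi^n\mu_\psi-\mu_\psi)/n .
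$$
The mean of the left side of Eq.~(\ref{gain}) is therefore at most $\Ex(1+L_\Psi)/n$. We obtain
\be\label{pur}
\Ex(1-\tr\rho_X^2)\le16\kappa^2+\frac4n\,\Ex(1+L_\Psi),
\ee
which is the required bound.

For a general ensemble with $I(X:\Psi)<\infty$, the joint law has a density $p(\psi,x)$ with respect to the product of its marginals. Thus $\bar\mu_\psi=p(\psi,\cdot)\nu$ for almost every $\psi$, where $\nu$ is the law of $X$. Draw $\psi_1,\psi_2,\dots$ independently from the ensemble and set
$$
M_N(x)=\frac1N\sum_{i=1}^Np(\psi_i,x)|\psi_i\rangle\langle\psi_i| .
$$
For the empirical ensemble of the first $N$ draws, the left side of Eq.~(\ref{pur}) is $\int(\tr M_N-\tr M_N^2/\tr M_N)\,d\nu$, with the integrand taken as zero where $M_N=0$. By the law of large numbers and Fubini's theorem, almost surely $M_N(x)\to\rho_x$ for $\nu$-almost every $x$, and the empirical mean of $L_\psi$ tends to $\Ex L_\Psi$. The integrand is nonnegative, so Fatou's lemma gives Eq.~(\ref{pur}) for the original ensemble.\done

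We can now bound the quantity studied in Ref.~\cite{montina}. No level needs to be left unoccupied.

\stat{Corollary 2}{Let $d\ge3$ and let $\Psi$ be uniform over all pure states of $\mathbb C^d$. For every $n\ge2$ there are monitored preparations, with a reference vector depending on the state, such that every theory has
\be\label{info}
I(X:\Psi)\ge(d-2)\log_2\frac{n}{120\ln(dn)}\ \text{bits}.
\ee
There is also one preparation device, which halts with probability one, for which every theory has $I(X:\Psi)=\infty$.}

\prf We may assume that $I(X:\Psi)$ is finite. Fix an orthonormal basis $e_1,\dots,e_d$, put $k=d-2$, and let $Y$ be the ray of the projection of $\Psi$ onto the span of $e_{d-1},e_d$. Given $Y=y$, the state lies in the span $\mathcal H_y$ of $e_1,\dots,e_k$ and $y$. Its density with respect to the uniform law on $\mathcal H_y$ is $(k+1)|\ip{y}{\psi}|^2\le k+1$. To see this, write $\Psi$ as a normalized complex Gaussian vector and use polar coordinates for its last two entries.

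For each $y$, use the preparation of Theorem~2 with $\mathcal H_0=\mathcal H_y$ and $b=e_1$. The conditional mutual information is finite for almost every $y$. Averaging Eq.~(\ref{est}) over $Y$ and using Eq.~(\ref{harm}), we get an estimate $\hat\psi(X,Y)\in\mathcal H_Y$ with mean infidelity at most $\eta$.

The infidelity between a fixed state and a uniform state of $\mathcal H_y$ has density $kt^{k-1}$ on $[0,1]$. So if $X$ and $\Psi$ were independent given $Y$, the conditional mean of $e^{-k\delta(\Psi,\hat\psi)/\eta}$ would be at most
$$
(k+1)\,k!\,(\eta/k)^k\le(2\eta)^k .
$$
Relative entropy obeys $D(Q\|Q')\ge\Ex_QF-\ln\Ex_{Q'}e^F$ for every bounded $F$. Apply this to the conditional joint law and the product of its marginals, with $F=-k\delta(\Psi,\hat\psi)/\eta$, and average over $Y$. In natural units,
$$
I(X:\Psi)\ge I(X:\Psi|Y)\ge-k-k\ln(2\eta).
$$
Together with Eq.~(\ref{eta}), this gives Eq.~(\ref{info}).

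For the last claim, the device draws an integer $K\ge1$ with probability $2^{-K}$, independently of $\Psi$, and uses $n=2^{2^K}$. Then $I(X:\Psi)\ge I(X:\Psi|K)-H(K)$. The entropy $H(K)$ is two bits, and the first term diverges by Eq.~(\ref{info}).\done

\textit{A $\psi$-epistemic theory with state update.}---
One might hope to improve these results to exact $\psi$-onticity in every theory. This is impossible, even if the theory must represent all {\it instruments}, that is, all finite families $\{\mathcal E_k\}$ of completely positive maps whose sum preserves the trace. Each instrument is represented by a stochastic map from $x$ to an outcome $k$ and a new ontic state. Tests, unitary evolutions and general finite-outcome measurements are special cases.

\stat{Theorem 3}{For every finite $d\ge2$, there is a theory with countably many ontic states that reproduces every finite sequence of instruments on every state of $\mathbb C^d$. Suppose that the initial state is drawn from any distribution and at most $n$ instruments are applied, chosen randomly or adaptively. Then the final ontic state has entropy $O(d^2\log(dn))$.}

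We write the quantum probabilities as a telescoping sum of increasingly precise lower approximations. This idea underlies the one-measurement protocol of Ref.~\cite{csb} and earlier methods of exact sampling~\cite{np}. The additional task here is to round the stored data after every operation while keeping the approximations ordered and normalized.

\smallskip\prf For $t\ge0$ let $\eta_t=(t+2)^{-2}$ and
$$
\gamma_t=\prod_{i=0}^{t-1}\frac1{1-\eta_i},\qquad\beta_t=6+\frac32\sum_{i\ge t}\eta_i ,
$$
so that $1\le\gamma_t\le2$ and $6\le\beta_t\le7$. A history $h$ lists $t$ instruments and their outcomes. We write $hk$ for its extension by a given instrument with outcome $k$, and we discard maps that are zero. Let $\rho_h$ be the unnormalized quantum state, so that the probability to be reproduced is $\tr\rho_h$. To {\it round} a Hermitian matrix means to replace it, by a fixed rule, with a point of a finite net. Errors are measured in operator norm.

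{\it Finite descriptions.} Start from $N_\emptyset=\id/d$. Given $N_h$, set $p_k=\tr\mathcal E_k(N_h)$. Obtain the density matrix $N_{hk}$ by rounding $(1-\eta_t)\mathcal E_k(N_h)/p_k+\eta_t\id/d$ with error at most $\eta_t/(2d)$. Then
\be\label{ref}
N_{hk}\ge(1-\eta_t)\frac{\mathcal E_k(N_h)}{p_k}+\frac{\eta_t}{2d}\id .
\ee
In particular every $N_h$ is positive definite, so $p_k>0$, and $\sum_kp_k=1$. Let $W_h$ be the product of the $p_k$ along $h$.

For each level $j\ge0$, obtain $A^j_\emptyset$ by rounding $\rho_\emptyset$ with error at most $2^{-j}/d$. Obtain $A^j_{hk}$ by rounding $\mathcal E_k(A^j_h)/p_k$ with error at most $2^{-j}\eta_t/(2d)$. Positivity of $\mathcal E_k$ and Eq.~(\ref{ref}) give, by induction on $t$,
\be\label{ind}
\begin{split}
\rho_h/W_h&\le d\,\gamma_tN_h,\\
\pm(A^j_h-\rho_h/W_h)&\le2^{-j}\gamma_tN_h .
\end{split}
\ee
All matrices to be rounded thus have norm at most $2d+2$. They lie in a real space of dimension $d^2$. Hence the nets can be chosen so that $N_h$ and $A^j_h$ are specified by
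\be\label{bits}
O\big(d^2[\,j+\log(d(t+2))\,]\big)\ \text{bits}.
\ee

{\it Ordered approximations.} Put $g_j(h)=\tr A^j_h-2^{-j}\beta_t$. By Eq.~(\ref{ind}), the difference $\tr\rho_h/W_h-g_j(h)$ lies between $2^{-j}(\beta_t-2)$ and $2^{-j}(\beta_t+2)$. Since $\beta_t\ge6$, the numbers $g_j(h)$ are nondecreasing in $j$ and tend to $\tr\rho_h/W_h$. Rounding changes a trace by at most $2^{-j}\eta_t/2$, so
$$
D_j=\sum_kp_kg_j(hk)-g_j(h)
$$
lies in $[2^{-j}\eta_t,2^{1-j}\eta_t]$. Thus $D_j$ is positive, is nonincreasing in $j$, and tends to zero.

Write $g^\pm=\max\{\pm g,0\}$. For the given history and instrument, let $c_j=0$ if $g_j(h)\le0$, and otherwise let
$$
\frac1{c_j}=1+\frac{D_j+\sum_kp_kg_j^-(hk)}{g_j(h)} .
$$
Then $c_j\in[0,1]$ is nondecreasing in $j$, and it tends to $1$ if $\tr\rho_h>0$. In both cases
\be\label{norm}
c_j\sum_kp_kg_j^+(hk)=g_j^+(h).
\ee
Let $C_j(h)$ be the product of the $c_j$ along $h$, and put
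$$
q_j(h)=W_hC_j(h)g_j^+(h).
$$
We have $q_0=0$, because $g_0(\emptyset)<0$. If $\tr\rho_h>0$, then $C_j(h)\to1$ and $q_j(h)\to\tr\rho_h$. If $\tr\rho_h=0$, then $g_j(h)<0$ and $q_j(h)=0$ for all $j$.

{\it The theory.} The ontic state is
$$
x=(t,j,a,N_h,A^{j-1}_h,A^j_h),
$$
with $j\ge1$ and $a\in\{0,1\}$. The history itself is not stored. Let $\Delta_j=g_j^+-g_{j-1}^+\ge0$. A preparation sets $a=1$ and draws $j$ with probability $\Delta_j(\emptyset)$. These probabilities sum to one. An instrument keeps $j$, and draws the outcome $k$ and the new value of $a$ with probabilities
$$
\begin{array}{ll}
1\to1:&p_k\,c_{j-1}\,\Delta_j(hk)/\Delta_j(h),\\[1mm]
1\to0:&p_k\,(c_j-c_{j-1})\,g_j^+(hk)/\Delta_j(h),\\[1mm]
0\to0:&p_k\,c_j\,g_j^+(hk)/g_j^+(h).
\end{array}
$$
It then updates $t$ and the three matrices as above. All these quantities depend only on $x$ and the instrument. The probabilities are nonnegative and sum to one by Eq.~(\ref{norm}). A state for which the relevant denominator vanishes is never reached, and we take the ontic space to be the countable set of reachable states.

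By induction on $t$, the joint probability of the outcomes in $h$ and the values $j,a$ is
$$
\begin{array}{ll}
a=1:&W_h\,C_{j-1}(h)\,\Delta_j(h),\\[1mm]
a=0:&W_h\,[C_j(h)-C_{j-1}(h)]\,g_j^+(h).
\end{array}
$$
The induction also covers vanishing denominators, since Eq.~(\ref{norm}) then forces the corresponding numerators to vanish. The two lines add up to $q_j(h)-q_{j-1}(h)$. Summing over $j$ gives $\tr\rho_h$, as required.

Finally, the level exceeds $j$ with probability $1-g_j^+(\emptyset)\le9\cdot2^{-j}$, and it never changes. Its mean and entropy are therefore bounded by absolute constants. Equation~(\ref{bits}) with $t\le n$ gives the entropy bound.\done

There are uncountably many pure states. However a preparation is chosen for each, some of them must share an ontic state with positive probability, so this theory is $\psi$-epistemic. It is not single-valued, as the counter $t$ shows. Its entropy bounds its mutual information, so the order $\log n$ in Eq.~(\ref{info}) is optimal at fixed $d$. For a pair with $\omega(\mu_\psi,\mu_\phi)>0$, the term $j=0$ of Eq.~(\ref{mon}) gives $\omega(\bar\mu_\psi,\bar\mu_\phi)\ge\omega(\mu_\psi,\mu_\phi)/n$. The order $1/n$ in Eq.~(\ref{main}) is thus optimal as well.

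\textit{Application.}---
The correspondence of Ref.~\cite{montina} between theories and protocols extends to a chain of parties. The first party prepares a state. Each later party applies an instrument known only to itself, records the outcome, and forwards the system. An exact classical simulation uses shared randomness and one message on each link. We require that the protocol not depend on the length of the chain. As in Ref.~\cite{montina}, the cost of a link is the entropy of its message given the shared randomness.

Sending the ontic state of Theorem~3 costs $O(d^2\log(dn))$ bits on each of the first $n$ links, for any distribution of inputs. Conversely, every protocol defines a theory whose ontic state consists of the link number, the message and the shared randomness. Take the inputs used for Eq.~(\ref{info}). The link number and the shared randomness are independent of $\Psi$, so $I(X:\Psi)$ is at most the mean cost of the first $n$ links. For fixed $d\ge3$, the optimal mean cost on the hardest input distribution is therefore $\Theta(\log n)$. Unbounded classical memory was already known to be necessary for long sequences of small rotations~\cite{gh}. In our lower bound, the quantum state stays constant along the chain and every outcome is certain.

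\textit{Conclusion.}---
In dimension three or more, repeating a test that leaves the quantum state unchanged can force the ontic state to record that quantum state. A theory of sequential measurements with one distribution per pure state must then be $\psi$-ontic. A theory whose distributions depend on the preparation can remain $\psi$-epistemic, but it cannot keep the overlap of any pair bounded away from zero over all preparations, or keep the mutual information finite for all of them.

Three questions remain open. The first is whether a qubit admits a single-valued $\psi$-epistemic theory of all instruments, including weak measurements. The second is the coefficient of $\log n$ in the least information needed for arbitrary preparations with $n$ operations, which our bounds place between $d-2$ and $O(d^2)$. The third is whether the factor $n^m$ in Eq.~(\ref{noise}) can be reduced enough to allow an experimental test with nearly parallel states.

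\end{document}
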